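\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title{The commuting-operator value of random correlation\\
Bell inequalities with any fixed number of outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hierarchy of Navascu\'es, Pironio and Ac\'\i n converges to the
maximal value of a Bell expression over commuting measurements, but in
the worst case it does so at no computable rate. We show that for random
correlation expressions its first level is asymptotically exact, for
every fixed number $d$ of outcomes. Each party has $s$ inputs, and every
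pair of inputs carries an independent, isotropic table of coefficients,
Gaussian or bounded, with no marginal terms. As $s\to\infty$, the
commuting-operator value and the first-level bound are both
$(2+o(1))((d-1)s)^{3/2}$. This was known for $d=2$, where it rests on
Tsirelson's theorem. In particular, a random unique game on the complete
bipartite graph has commuting-operator value
$1/d+(2+o(1))(d-1)/(d\sqrt s)$. The measurements are obtained from a sum
over planar diagrams, whose moment matrices we prove to be positive at all
orders by analytic continuation. We do not know whether tensor-product
measurements reach the same value when $d\geq3$.
\end{abstract}

\section{Introduction}

Two separated observers who measure a shared quantum system can produce
correlations with no classical explanation. The largest value that such
correlations give to a Bell expression is called its Tsirelson bound. The
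general method for estimating it is the hierarchy of semidefinite programs
of Navascu\'es, Pironio and Ac\'\i n \cite{npa07,npa08}. It gives bounds
$I_1\geq I_2\geq\dots$ that converge to the maximum $I_Q$ over commuting
measurements.

The cost of computing $I_n$ is exponential in $n$, so one would like to
know when a low level suffices. For correlation expressions with two
outcomes, $I_1=I_Q$ by a theorem of Tsirelson \cite{tsirelson,wehner}. For
unique games, $I_1$ determines the losing probability up to a constant
factor \cite{krt}. These facts, together with numerical evidence, led the
authors of \cite[Section 6.2]{npa08} to suggest that a bounded level might
approximate the quantum set well, at least in some families of scenarios.

In the worst case the answer has turned out to be negative. No algorithm
approximates $I_Q$ \cite{lin} or its tensor-product analogue \cite{mip}.
There are games with $I_n>I_Q$ for every $n$ \cite{fanizza}, and no level
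describes the quantum set exactly even in the smallest scenario
\cite{chaturvedi,pakhunov}. All of these results concern specially chosen
expressions.

Here we ask what happens for a typical expression. We fix the number $d$
of outcomes, let the number of inputs grow, and draw a correlation
expression, that is, one without marginal terms, from an isotropic
distribution. We prove that $I_Q/I_1\to1$ and determine the asymptotic
value. For these expressions, all the higher levels together improve on
the first one by a vanishing fraction, and the Tsirelson bound can be read
off from a single singular value.

The closest earlier result is that of Ambainis \emph{et al.}
\cite{ambainis}, who found the quantum value of random XOR games. This is
the case $d=2$; see also \cite{glpv}. Their lower bound uses Tsirelson's
construction, which turns unit vectors into binary observables through a
linear map. That construction is special to two outcomes. A linear map
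sends opposite vectors to opposite operators, and a centered projector of
normalized trace $1/d$ has a symmetric spectrum only if $d=2$. For more
outcomes, random coefficients have been used to obtain large violations,
without sharp constants \cite{jp}. Two other results point in our
direction. Slofstra and Zhang \cite{sz} construct perfect commuting
strategies for linear systems of large girth by small cancellation,
whereas our expressions involve all pairs of inputs and have no group
structure. Ghosh \emph{et al.} \cite{ghosh} show that low levels of the
commutative hierarchy do not improve on the spectral bound for a Gaussian
quadratic form. Their moment matrices must fail at some order, since the
classical optimum is smaller. Ours are positive at every order.

Section \ref{definitions} fixes the notation and states the main theorem.
Section \ref{idea} reduces it to a statement about random Gram matrices
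and gives a criterion for positivity. The construction occupies Section
\ref{construction}. In Section \ref{applications} we apply it to Bell
expressions and unique games, and Section \ref{discussion} lists what
remains open.

\section{Definitions}\label{definitions}

\subsection{Behaviors and correlation expressions}

Alice and Bob each have $s$ inputs and $d\geq2$ outputs. Throughout, $d$
is fixed, $m=d-1$, and constants may depend on $d$. A behavior $P$ belongs
to $Q$ if
\[
P(a,b|x,y)=\langle\psi|E_{x,a}E_{y,b}|\psi\rangle
\]
for a unit vector $\psi$ and projective measurements on a Hilbert space of
any dimension, where Alice's operators commute with Bob's. Allowing
commuting POVMs gives the same set \cite{fritz}. A certificate of order
one for $P$ consists of real vectors $v_{x,a},v_{y,b}$ with
$P(a,b|x,y)=v_{x,a}\cdot v_{y,b}$, such that the vectors of each input are
orthogonal and add up to a common unit vector.

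Write $\av_a$ for the average over the $d$ outputs. Choose the vertices
$\chi(a)\in\R^m$ of a regular simplex, so that
\[
\av_a\chi(a)=0,\qquad \av_a\chi(a)\chi(a)^T=1,\qquad
\chi(a)\cdot\chi(b)=d\delta_{ab}-1 .
\]
Permutations of the outputs act irreducibly on $\R^m$, with no nonzero
invariant vector. The \emph{correlation matrix} $T(P)$ is the
$ms\times ms$ matrix with blocks
$\sum_{a,b}\chi(a)\chi(b)^TP(a,b|x,y)$. A real matrix $M$ of the same size
defines the \emph{correlation expression}
\[
I(P)=\tr M^TT(P)=\sum_{x,y,a,b}\chi(a)^TM_{xy}\chi(b)\,P(a,b|x,y).
\]
These are exactly the Bell expressions whose $d\times d$ tables of
coefficients have zero row and column sums. We denote by $I_L$, $I_Q$ and
$I_n$ the maxima of $I$ over local behaviors, over $Q$, and over level $n$
of the hierarchy. In a certificate of order one, the squared norms of the
$m$ vectors $\sum_a\chi_i(a)v_{x,a}$ add up to $m$. Hence
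\begin{equation}\label{upper}
I_Q\leq I_n\leq I_1\leq ms\,\|M\|.
\end{equation}

\subsection{Random expressions}

We call a random matrix $M$ \emph{isotropic} if its $s^2$ blocks are
independent and the entries of each block are uncorrelated, with mean zero
and variance one. We also require that the entries be either jointly
Gaussian or bounded by a constant independent of $s$.

\begin{theo}\label{main}
Fix $d\geq2$ and let $M$ be isotropic. With probability tending to one as
$s\to\infty$,
\[
I_Q=(2+o(1))(ms)^{3/2},\qquad I_1=(2+o(1))(ms)^{3/2},
\]
whereas $I_L\leq(2+o(1))\,m\sqrt{\ln d}\;s^{3/2}$.
\end{theo}

\subsection{Words and operators}

We treat the $S=2s$ inputs of the two parties alike and call them
\emph{sites}. A \emph{letter} is a pair $\alpha=(x,i)$ of a site and an
index $i\leq m$. A word $w$ also denotes the corresponding monomial in
noncommuting self-adjoint variables $X_\alpha$, and $w^*$ is its reverse.

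Let $F=\bigoplus_nF_n$ be the real span of the words, graded by length,
and let $\Omega$ be the empty word. An operator has \emph{degree} $j$ if
it maps each $F_n$ to $F_{n+j}$, and $[Z]_j$ is the part of $Z$ of degree
$j$. The operator $\ell_\alpha$ adds $\alpha$ at the front of a word. The
operator $\ell_\alpha^*$ deletes an initial $\alpha$ and annihilates all
other words.

When the site $x$ is understood, we write $Z_i=Z_{(x,i)}$ and
$Z_a=\sum_i\chi_i(a)Z_i$ for any family indexed by letters. Thus
$\av_aZ_a=0$ and $\ell_a^*\ell_a=m$. The operator
$\Pi=\av_a\ell_a\ell_a^*=\sum_i\ell_i\ell_i^*$ projects onto the words
that begin at site $x$.

\section{Basic idea of the construction}\label{idea}

To come close to the bound \eqref{upper}, a correlation matrix has to be
concentrated on the top singular vectors of $M$. For Gaussian $M$, these
span uniformly random subspaces. We therefore have to realize Gram
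matrices of random vectors whose dimension is much smaller than $s$.

\begin{theo}\label{gram}
Fix $d$ and $\varepsilon>0$. Let $r=r(s)\leq s$ satisfy
$\log r/\log s\to1$, and let $g_A,g_B$ be independent $ms\times r$
matrices with independent $N(0,1/r)$ entries. With probability tending to
one, there is a behavior $P\in Q$ such that
\[
\|T(P)-g_Ag_B^T\|_1\leq\varepsilon s,
\]
where $\|\cdot\|_1$ is the trace norm.
\end{theo}

Let $g_\alpha\in\R^r$ be the rows of $g_A$ and $g_B$. Put
$B_{\alpha\beta}=g_\alpha\cdot g_\beta$ if $\alpha$ and $\beta$ have
different sites, and $B_{\alpha\beta}=0$ otherwise. We shall construct
tracial functionals $\tau_z$ on polynomials, with covariance close to
$1+zB$, for which the variables at each site are close to a projective
measurement. The difficulty is to prove that $\tau_z$ is positive. We use
the following criterion.

\begin{prop}\label{criterion}
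For $0\leq z\leq z_1$, let $\tau_z$ be a real linear functional with
$\tau_z(w^*)=\tau_z(w)$. Let $W_z$ be a linear map from $F$ to polynomials
such that $W_z(w)$ is $w$ plus shorter words. Assume that both are
continuous in $z$, and put
$\langle\eta,\zeta\rangle=\tau_z(W_z(\eta)^*W_z(\zeta))$. Suppose that,
for every $z$,
\begin{enumerate}
\item the spaces $F_n$ are mutually orthogonal;
\item for each letter $\alpha$ and each $\eta\in F_{n-1}$, there is an
$\eta'\in F_n$ with
$\langle\eta',\zeta\rangle=\langle\eta,\ell_\alpha^*\zeta\rangle$ for all
$\zeta\in F_n$.
\end{enumerate}
If the form is positive definite at $z=0$, it is positive definite for
all $z\leq z_1$.
\end{prop}

\begin{proof}
Normalize $\tau_z(1)=1$, as will be the case below; the proposition is
only used, and only asserted, for such functionals. If $\zeta\in F_n$ is
orthogonal to $F_n$, then every $\ell_\alpha^*\zeta$ is orthogonal to
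$F_{n-1}$ by the second condition. By induction on $n$ these vectors
vanish, and so does $\zeta$. The Gram matrix of $F_n$ is thus nonsingular
for every $z$, and none of its eigenvalues can change sign.
\end{proof}

Positivity was deduced from nonsingularity in this way by Zagier
\cite{zagier}, and the induction is a form of the argument that conjugate
variables exclude algebraic relations \cite{msw}.

The criterion asks for no quantitative estimate on any moment matrix. It
is enough that the orthogonal polynomials $W_z$, and the vectors $\eta'$,
have no singularity along the path. We expand their coefficients as sums
over graphs. The graphs with $e$ edges have total weight $O(C^e)$, with a
base $C$ that does not depend on the length of the words. After two
explicit resummations, each such graph has value at most $S^{-e/240}$.
Once $S$ is large, the series therefore converge for all words at the same
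time.

\section{Moment matrices of all orders}\label{construction}

\subsection{A sum over planar diagrams}

We first work with formal power series in $z$ and in a second parameter
$u$, which will eventually be a number slightly below $1$. Put
\[
J=1-(1+zB)^{-1},\qquad \kappa=1-du^2,\qquad e_a=1+uX_a .
\]
The operators $e_a/d$ will be the approximate projectors. At each site we
use the potential $-\kappa u^{-2}\av_a\log e_a$, whose gradient is
\begin{equation}\label{gradient}
V_i=-\kappa u^{-1}\av_a\chi_i(a)\,e_a^{-1}
=X_i-\sum_{k\geq1}\sum_{i_1,\dots,i_k}t_{ii_1\dots i_k}X_{i_1}\cdots
X_{i_k}.
\end{equation}
The tensors $t$ are symmetric and invariant under permutations of the
outputs. We have $t_{ij}=du^2\delta_{ij}$, and
$t_{ii_1\dots i_k}=O(u^{k-1})$ for $k\geq2$.

A \emph{diagram} for a word $w$ is a plane graph in a disc, taken up to
isotopy. It has one \emph{leg} on the boundary for each letter of $w$, in
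cyclic order, and each of its components contains a leg. Every edge
carries a letter, which is prescribed at the legs and summed over
elsewhere. There are two kinds of vertices. A \emph{local vertex} forces
its edges to have the same site and contributes the tensor $t$. A
\emph{coupling vertex} has degree two and contributes $J_{\alpha\beta}$.
We forbid coupling vertices whose removal leaves a component without legs.

Let $\tau(w)$ be the sum of all diagrams for $w$. Finitely many contribute
to each order in $u$ and $z$. Rotating or reflecting the disc shows that
$\tau$ is tracial and that $\tau(w^*)=\tau(w)$; also $\tau(1)=1$.
Following the first leg to its other end gives the usual loop equation of
planar matrix models \cite{bipz,gms},
\begin{equation}\label{loop}
\tau(\xi_\alpha w)=\sum_{w=w'\alpha w''}\tau(w')\tau(w''),\qquad
\xi_\alpha=V_\alpha-\sum_\beta
J_{\alpha\beta}\big(X_\beta-\tau(X_\beta)\big).
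\end{equation}
The subtracted term $\tau(X_\beta)$ accounts for the case in which the
first leg ends at a forbidden coupling vertex.

Now draw diagrams in a rectangle, with legs on the left and right sides,
read from top to bottom. A \emph{cut} is a curve from the top side to the
bottom side that avoids the vertices. Its size is its number of crossings
with edges, and we identify cuts that cross the same edges. A diagram with
$p$ right legs is \emph{reducing} if its only cut of size at most $p$ is
the one through the right legs. Let $K(w,v)$ be the sum of the reducing
diagrams with $w$ on the left and $v$ on the right, extended linearly in
$w$. Then $K(w,\Omega)=\tau(w)$, and $K(w,v)=\delta_{wv}$ if
$|v|\geq|w|$. We can thus define $W$ by
\begin{equation}\label{wick}
w=\sum_vK(w,v)\,W(v).
\end{equation}

\begin{lemma}\label{orthogonal}
The spaces $F_n$ are mutually orthogonal for the form
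$\langle\eta,\zeta\rangle=\tau(W(\eta)^*W(\zeta))$.
\end{lemma}

\begin{proof}
We use a planar version of the decomposition along extremal separators of
\cite{barak}. Draw a diagram for $w'^*w$ with $w$ on the left and $w'$ on
the right, and let $p$ be the least size of a cut. If two minimal cuts
intersect, their left and right envelopes have total size $2p$, so both
are minimal. Hence there is a leftmost and a rightmost minimal cut. They
divide the diagram into three pieces: a reducing diagram, a diagram with
$p$ legs on each side and no cut of size less than $p$, and the mirror
image of a reducing diagram.

Conversely, glue three such pieces. By Menger's theorem each piece is
crossed by $p$ edge-disjoint paths. These use every edge on the gluing
lines, so they join up, and the gluing lines are minimal cuts. Taking
envelopes shows that they are the extremal ones. None of the paths can
enter a legless part that is attached by a single coupling vertex, so a
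forbidden vertex occurs in the whole diagram exactly when one occurs in a
piece. Therefore
\[
\tau(w'^*w)=\sum_{|v|=|v'|}K(w',v')\,R(v',v)\,K(w,v),
\]
where $R$ is the sum of the middle pieces. By \eqref{wick}, this is the
claim.
\end{proof}

\subsection{A radius of convergence common to all words}

In the basis $W$, left multiplication by $X_\alpha$ is a symmetric
operator that raises the length by at most one. By Lemma \ref{orthogonal}
it has the form
\[
L_\alpha=\ell_\alpha+A_\alpha+C_\alpha ,
\]
with $A_\alpha$ of degree $0$ and $C_\alpha$ of degree $-1$. The next
lemma is a many-variable analogue of the equations for recurrence
coefficients in one-matrix models \cite{biz}. Our potential was chosen to
make it rational.

\begin{lemma}\label{equations}
Put $f=J(A-\tau(X))$. At each site there are operators $\lambda$ and
$\mu$, of degrees $0$ and $-1$, such that
\begin{equation}\label{system}
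A_a=(p_a-1)/u+u\,\ell_aq_a,\qquad C_a=p_aq_a
\end{equation}
for every output $a$, where
\begin{align*}
h_a&=1+u\lambda-uf_a,& k_a&=\mu+\ell_a^*+(JC)_a,\\
p_a&=h_a^{-1}(\kappa+u^2k_a\ell_a),& q_a&=k_ah_a^{-1}.
\end{align*}
Here $\tau(X_\alpha)$ is the scalar by which $A_\alpha$ acts on $\Omega$,
and the system has only one formal solution $(A,C,\lambda,\mu)$. Moreover,
for $j\geq1$,
\begin{equation}\label{raising}
[V_i(L)]_j=\av_a\chi_i(a)\,h_a\ell_ap_a^{-1}\big(-u\ell_ap_a^{-1}\big)^{j-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta_\alpha$ be the map
$w\mapsto\sum_{w=w'\alpha w''}\tau(w')\,w''$, written in the basis $W$. It
lowers the length, and $[\Delta_\alpha]_{-1}=\ell_\alpha^*$. Applying
\eqref{loop} to $W(\zeta)W(\eta)^*$ gives
$\langle\eta,\xi_\alpha(L)\zeta\rangle=
\langle\eta,\Delta_\alpha\zeta\rangle+\langle\Delta_\alpha\eta,\zeta\rangle$.
The Gram matrices equal the identity at $u=z=0$, so they are formally
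invertible. We conclude that
\begin{equation}\label{string}
[V(L)]_0=f,\qquad [V(L)]_{-1}=\ell^*+JC,
\end{equation}
and that
\begin{equation}\label{dual}
\langle[\xi_\alpha(L)]_1\eta,\zeta\rangle=
\langle\eta,\ell_\alpha^*\zeta\rangle\qquad(\eta\in F_{n-1},\ \zeta\in F_n).
\end{equation}

Factor $1+uL_a=(p_a+u\ell_a)(1+uq_a)$, with $p_a$ and $q_a$ of degrees $0$
and $-1$. This amounts to \eqref{system}, which can be solved for
$p_a,q_a$ order by order in $u$. Let $Y=(1+uL_a)^{-1}$, and put
$h_a=\kappa[Y]_0$ and $k_a=-\kappa u^{-1}[Y]_{-1}$. By \eqref{gradient}
and \eqref{string} these have the stated form, with $1+u\lambda$ and $\mu$
equal to their averages over $a$. The parts of degree $0$ and of degree
$j\geq1$ in $Y(p_a+u\ell_a)=(1+uq_a)^{-1}$ give the formula for $p_a$ and
\eqref{raising}. The part of degree $-1$ in
$(1+uq_a)Y=(p_a+u\ell_a)^{-1}$ gives the formula for $q_a$.

Finally, $(p_a-1)/u=h_a^{-1}(f_a-\lambda-du+uk_a\ell_a)$ is regular at
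$u=0$. Up to terms divisible by $u$ or $z$, the system reads
$A_a=-\lambda$ and $C_a=\mu+\ell_a^*$. Since $\av_aA_a=\av_aC_a=0$, it
determines all four unknowns order by order.
\end{proof}

At $z=0$, substitution shows that the solution is $\mu=0$,
$h_a=h_0:=1-u^2+u^2\Pi$, and
\begin{equation}\label{free}
p_a=1-u^2\Pi,\qquad q_a=\ell_a^*,\qquad A_a=u(\ell_a\ell_a^*-\Pi),\qquad
C_a=(1-u^2\Pi)\ell_a^* .
\end{equation}
This is a free Meixner state in the sense of \cite{anshelevich}. It has
mean zero and covariance one. Distinct words are orthogonal, and a word
with $j$ pairs of adjacent letters at the same site has squared norm
$(1-u^2)^j$.

We now expand in $B$. Fix the lengths of $w$ and $v$ and the indices of
their letters. By a \emph{graph} we mean a loopless multigraph $G$ with an
index $i\leq m$ on each half-edge, together with a map from the letters to
the vertices. Vertices in the image of this map are \emph{pinned} and the
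others are \emph{free}. Every component must contain a pinned vertex. To
obtain the value $G(B)$, assign sites to the vertices in all ways that
agree with the sites of the letters, and sum the products of the entries
of $B$ along the edges. We write $e(G)$ for the number of edges.

As functions of $S$, of $B$ and of the sites of the letters, the values of
nonisomorphic graphs are linearly independent. Indeed, in a linear
relation choose a graph with the most vertices and use its vertices as
sites. The monomial given by its edges then arises from no other graph in
the relation.

\begin{lemma}\label{weights}
There are expansions
\begin{equation}\label{series}
K(w,v)=\sum_G\omega(G)\,z^{e(G)}G(B),
\end{equation}
whose weights $\omega(G)$ do not depend on $S$ or $B$ and are the Taylor
series of real-analytic functions of $u\in(-1,1)$. For each such $u$ there
are constants $z_0>0$ and $C_0$, independent of $w$ and $v$, with
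$\sum_G|\omega(G)|z_0^{e(G)}\leq C_0^{|w|}$. The same holds for
$K(V_\alpha w,v)$ when $|v|>|w|$, with the same $z_0$ and some finite
bound on the sum.
\end{lemma}

\begin{proof}
Consider connected multigraphs with indexed half-edges, a root, and two
ordered lists of pairs (vertex, index). Such an object defines an operator
at each site $x$. We place the root at $x$ and sum over the sites of the
other vertices. The summand is the product of the entries of $B$ along the
edges, times the monomial $\ell\cdots\ell\,\ell^*\cdots\ell^*$ specified
by the two lists.

Because $\ell_\alpha^*\ell_\beta=\delta_{\alpha\beta}$, the product of two
such objects is zero or a single object of the same kind, obtained by
identifying vertices. Their absolutely summable combinations therefore
form a Banach algebra, graded by degree, which does not depend on $S$ or
$B$. Multiplying a family by $B$ attaches a new root by one edge, and has
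norm at most $m$. The map $A\mapsto A-\tau(X)$ deletes the objects with
empty lists, and has norm one.

Regard \eqref{system} as an analytic equation in this algebra. At $z=0$ it
has the solution \eqref{free}, and $h_0$ and $p_a$ are invertible when
$|u|<1$. Still at $z=0$, the right-hand sides of \eqref{system} do not
involve $A$ or $C$. With $h=1+u\lambda$, their averages over $a$ are
\[
(h_0h^{-1}-1)/u\qquad\text{and}\qquad h^{-1}\mu h_0h^{-1}.
\]
The differentials of these two expressions at the solution are
$-\delta\lambda\,h_0^{-1}$ and $h_0^{-1}\delta\mu$. The linearized system
is thus triangular and invertible. The implicit function theorem gives a
solution that is analytic in $(u,z)$ near $(-1,1)\times\{0\}$. Its
coefficient of $z^e$ consists of objects with $e$ edges, and its Taylor
series is the unique solution of Lemma \ref{equations}.

Given $u$, choose $z_0$ so that the series for $L$, $h_a$ and $p_a^{-1}$
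converge absolutely at $z_0$. By \eqref{wick}, $K(w,v)$ is the coefficient
of $v$ in $w(L)\Omega$. Each choice of one object from each factor
contributes at most one graph, and graphs with loops have value zero. This
proves the bound. For $K(V_\alpha w,v)$, use \eqref{raising} for the first
factor, whose root is pinned by $\alpha$.
\end{proof}

\subsection{Two resummations}

Lemma \ref{weights} controls the size of the weights. Their structure is
easier to read from the diagrams. Any linear identity between weights that
we obtain in this way holds for their Taylor series, and hence for all
$u\in(-1,1)$.

We use the following observation. Suppose that the contents of a small
disc in a diagram are replaced, that both contents are connected, and that
no right leg meets the disc. The edges leaving the disc divide its
boundary into arcs. If the least number of crossings needed to join any
two arcs inside the disc is unchanged, then the new diagram is reducing
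exactly when the old one is, because cuts can be rerouted through the
disc. We apply this only when all edges leaving the disc end at coupling
vertices inside it. The condition on right legs can then be ignored, since
a diagram in which a right leg ends at a coupling vertex is never
reducing.

\begin{lemma}\label{degree}
If $\omega(G)\neq0$, then every free vertex of $G$ has degree at least
three, and the subgraph induced on the free vertices is planar.
\end{lemma}

\begin{proof}
Removing the coupling vertices breaks a diagram into connected
\emph{clusters}, each with a single site; a bare edge counts as a cluster.
A legless cluster with one attachment is forbidden. If a legless cluster
has two attachments, then both lead to the boundary, so they lie in the
same face of the cluster. It is then a connected one-site diagram with two
legs. By \eqref{free}, these diagrams add up to $\delta_{ij}$.

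Consider a maximal string of coupling vertices separated by such clusters.
Neither its length nor the choice of the clusters affects whether the
diagram is allowed or reducing. All these strings add up to
$J+J^2+\dots=zB$. Contracting the remaining clusters gives graphs of the
stated kind. In the case of $V_\alpha w$, we also merge the pinned
clusters that meet the legs of $V_\alpha$.
\end{proof}

This choice of $J$ plays the part of the Onsager correction in \cite{tap}.
From now on, coupling vertices have weight $zB$ and legless clusters have
at least three attachments.

One family of graphs is still too large. Call a free vertex a \emph{bead}
if it has degree four and is joined by double edges to two distinct
vertices. A double edge between two beads is a \emph{link}. A chain of
beads grows by a factor of order $S/r$ per bead, so it cannot be summed
term by term.

A link between sites $x$ and $y$ contributes
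$z^2B_{(x,i)(y,j)}B_{(x,i')(y,j')}$. Write this as a centered remainder
plus its expectation,
\[
\delta_{ii'}\delta_{jj'}\,z^2N_{xy}/r,\qquad N_{xy}=1-\delta_{xy}.
\]
Each link is thereby marked as \emph{centered} or \emph{mean}. A marking
is \emph{reduced} if no bead lies on two mean links. A link is
\emph{pendant} if deleting its two edges leaves a component with no pinned
vertex.

\begin{lemma}\label{chains}
The series of Lemma \ref{weights} are unchanged, as power series in $z$,
if we keep only the reduced markings and replace $z^2N/r$ on each mean
link by
\begin{equation}\label{theta}
\Theta=\frac{z^2N}{r}\Big(1+\gamma\frac{z^2N}{r}\Big)^{-1}.
\end{equation}
Here $\gamma=mu^2(2-u^2)$ for pendant links and $\gamma=mu^2$ for the
others.
\end{lemma}

\begin{proof}
Every marked graph is obtained from a unique reduced one by inserting
beads into mean links. It suffices to show that the insertion of one bead
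contributes a factor $-\gamma$, besides the additional factor $z^2N/r$.
Let $U$ and $U'$ be the clusters at the ends of a mean link, and let $Z$
be the inserted cluster.

Suppose first that the link is not pendant. The rest of the diagram,
together with the boundary, is then connected and lies in one face of $Z$.
Hence $Z$ is a connected one-site diagram with four legs, two adjacent
legs leading to $U$ and the other two to $U'$. It can be inserted in
exactly one way, across the face between the two lines of the link. If a
single edge of $Z$ separates the two pairs of legs, its contribution
vanishes, because contracting one pair with $\delta_{ii'}$ gives an
invariant vector of $\R^m$.

For any other $Z$, take a disc that contains $U$, $U'$, everything between
them, and the four outer coupling vertices. Adjacent arcs are joined with
one crossing, and the two end arcs with two. The two side arcs are joined
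with one crossing if $U$ or $U'$ has an edge separating its two pairs of
legs, and with two otherwise. None of this depends on $Z$ or on its
presence, so insertion does not affect whether the diagram is reducing.
The factor is therefore the sum of all connected one-site diagrams with
legs $i,i,j,j$, summed over $i$ and $j$. By Appendix \ref{onesite} it
equals $-mu^2$.

Suppose next that the link is pendant, with $U$ on the side of the legs.
Then $U$ and everything beyond it form a connected subdiagram with two
outgoing lines, whose contents do not affect whether the diagram is
reducing. The part beyond the link is itself a diagram with two legs.
Inserting $Z$ means placing this part on a marked edge of a one-site
diagram with two legs, where the marked edge must not disconnect that
diagram. The factor is the sum of all such marked diagrams with legs
$i,i$, summed over $i$. By Appendix \ref{onesite} it equals
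$-mu^2(2-u^2)$.
\end{proof}

The sign of $\gamma$ is essential: it keeps the pole that comes from the
large eigenvalue of $N$ off the real axis. The eigenvalues of $N$ are
$S-1$ and $-1$, and $0\leq\gamma\leq m$. On the connected domain
\[
\mathcal D=\{z\in\mathbb C:\ |z|<2,\ \operatorname{Re}z^2>-r/(2mS)\}
\supset[0,1]
\]
we therefore have, for large $r$,
\[
\Theta_{xy}=\big(\theta(z)+\theta'(z)\delta_{xy}\big)/r,
\]
with $\theta$ and $\theta'$ analytic and bounded by $16$. We move these
two functions and the powers of $z$ into the weights. What remains is a
\emph{reduced graph}: a graph as in Lemma \ref{degree} with a reduced
marking, in which each mean link has the value $1/r$ or $\delta_{xy}/r$.
Its value does not depend on $z$. A link still counts as two edges.

\subsection{The value of a reduced graph}

\begin{lemma}\label{estimate}
With probability tending to one, every reduced graph with $e$ edges has
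absolute value at most $S^{-e/240}$, for all choices of the pinned sites.

Furthermore, fix a reduced graph, other than a single edge, with exactly
two pinned vertices. Suppose that they have positive degrees and distinct
sites. Then the second moment of its value is at most $S^{-2+o(1)}$.
\end{lemma}

\begin{proof}
Fix a reduced graph with $e$ edges. We allow further vertices to be
pinned, keeping the marks. To compute the $2q$-th moment of its value,
take $2q$ copies, with $E=2qe$ edges in all. Partition their vertices into
\emph{blocks} according to their sites. A block is \emph{free} if it has
no pinned vertex, and its degree is the sum of the degrees of its
vertices.

By Wick's formula, the expectation is a sum over pairings of the
half-edges within each block. A pairing decomposes the edges into $c$
closed trails and contributes at most $r^{c-E}$. Here we count a mean link
as a trail of length two, which agrees with its value. No trail has length
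one, since $B$ vanishes within a site. The two edges of a centered link
never form a trail by themselves, since that pairing has been subtracted.
All blocks have even degree. Hence a free block has degree at least four,
with equality only if it is a single vertex.

If there are $b$ free blocks, the contribution is at most
$S^br^{c-E}=S^{-\Lambda+o(1)}$, where
\begin{equation}\label{loss}
\Lambda=E-b-c=\sum_{\text{free blocks}}\frac{\deg-4}{4}
+\sum_{\text{other blocks}}\frac{\deg}{4}
+\sum_{\text{trails}}\frac{\text{length}-2}{2}.
\end{equation}

We claim that $\Lambda\geq E/108$. Call a vertex \emph{plain} if it forms
a free block of degree four. Call an edge \emph{good} if both its ends are
plain and its trail has length two, and \emph{bad} otherwise. By
\eqref{loss}, the number $n$ of bad edges is at most $12\Lambda$. Call a
plain vertex \emph{clean} if all its edges are good. At most $2n$ plain
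vertices are not clean.

A clean vertex is a bead, since a quadruple edge between two plain
vertices would be a component with no pinned vertex. If both its neighbors
were clean, it would lie on two links that are trails by themselves, and
hence on two mean links. This is excluded. So every clean vertex is joined
by a double edge to a plain vertex that is not clean, and the latter has
at most one clean neighbor. There are thus at most $4n$ plain vertices and
at most $8n$ good edges. Hence $E\leq9n\leq108\Lambda$, as claimed.

The number of partitions and pairings does not depend on $S$. By Markov's
inequality, the absolute value exceeds $S^{-e/120}$ with probability at
most $S^{-qe/540+o(1)}$. There are at most $S^{2e}$ relevant choices of
pinned sites. Taking $q=2000$, we conclude that for any fixed $e_0$ the
following event has probability tending to one: the bound $S^{-e/120}$
holds for all graphs with $e\leq e_0$ and all pinned sites.

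Now take a reduced graph of arbitrary size. It has at most $e/480$ free
vertices of degree at least $960$; set them aside. The other free
vertices, at most $e$ in number, induce a planar graph. By the planar
separator theorem \cite{lt}, we can set aside at most $e/480$ more, so
that the remaining components have size bounded by an absolute constant.
Fix the sites of all the vertices set aside. The value then factors into
pieces. Each piece is a component with its incident edges, or an edge or
link between two fixed vertices. Every piece has at most $e_0$ edges, for
an absolute constant $e_0$, and the preceding argument applies to it.
Summing over the fixed sites gives the bound $S^{e/240}S^{-e/120}$.

For the last statement take $q=1$. The two pinned blocks have degree at
least two, so $\Lambda\geq1$. If $\Lambda=1$, both have degree exactly
two, all free blocks are single vertices, and all trails have length two.
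The two copies of the edge at the first pinned vertex then end in a common
block, which can only be the second pinned block. The graph is then a
single edge. In all other cases the integer $\Lambda$ is at least two.
\end{proof}

\subsection{Proof of Theorem \ref{gram}}

Fix $u$ and $z_1$ in $(0,1)$, and work on the event of Lemma
\ref{estimate}. In the resummed series of Lemma \ref{chains}, the terms
with $e$ edges are bounded on $\mathcal D$ by
\begin{equation}\label{tail}
C_0^{|w|}\big(C_1S^{-1/240}\big)^e ,
\end{equation}
where $C_1$ depends only on $d$ and $u$. For $K(V_\alpha w,v)$ only the
prefactor changes. Once $C_1S^{-1/240}\leq1/2$, all these series converge
uniformly on $\mathcal D$. They define $\tau_z$, $W_z$ and
$[V_\alpha(L)]_1$ as analytic functions of $z$, real for real $z$.

Traciality, invariance under reversal, Lemma \ref{orthogonal} and
\eqref{dual} are identities among finitely many of these functions and the
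entries of $J$. They hold formally in $u$ and $z$. Hence they hold for
each coefficient in $z$ at the chosen $u$, and then throughout
$\mathcal D$, away from the poles of $J$.

The matrix $B$ is a Gram matrix with its diagonal blocks removed. With
probability tending to one these blocks are all $1+o(1)$, so
$B\succeq-1-o(1)$ and $J$ has no pole in $[0,z_1]$. By \eqref{free}, the
form is positive definite at $z=0$. Proposition \ref{criterion} now shows
that $\tau=\tau_{z_1}$ is positive. By \eqref{tail},
$|\tau(w)|\leq2C_0^{|w|}$. The GNS construction therefore represents the
$X_\alpha$ by bounded self-adjoint operators in a von Neumann algebra with
tracial state $\tau$.

We next identify the covariance. For letters at different sites, graphs
with an isolated pinned vertex have weight zero, because one-site diagrams
with one leg vanish. The single edges contribute $z_1B_{\alpha\beta}$ to
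$\tau(X_\alpha X_\beta)$. Graphs with more than $720$ edges contribute
$O(S^{-3})$, by \eqref{tail}. The finitely many other graphs are covered
by the second part of Lemma \ref{estimate}. With probability tending to
one, the matrix of covariances between Alice's and Bob's letters thus
differs from $z_1g_Ag_B^T$ by at most $s^{1/4}$ in Hilbert--Schmidt norm,
and hence by $o(s)$ in trace norm.

By \eqref{tail}, the one-site moments of degree at most four differ from
their values at $z=0$ by $o(1)$, uniformly in the site. Appendix
\ref{onesite} then gives $\|e_a^2-de_a\|_2\leq\delta$, where$\|Z\|_2^2=\tau(Z^*Z)$ and $\delta=O(\sqrt{1-u})+o(1)$. By Appendix
\ref{rounding}, each site has a POVM $\{E_{x,a}\}$ in the algebra with
$\|E_{x,a}-e_a/d\|_2=O(\delta)$. Let Alice act on the GNS space by left
multiplication and Bob by right multiplication. This gives the behavior
\[
P(a,b|x,y)=\tau(E_{x,a}E_{y,b})\in Q .
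\]

Since $\sum_a\chi_i(a)e_a/d=uX_i$, each operator $\sum_a\chi_i(a)E_{x,a}$
is within $O(\delta)$ of $X_{(x,i)}$ in the norm $\|\cdot\|_2$. The trace
norm of a product is at most the product of the Hilbert--Schmidt norms. So
the rounding changes the covariance matrix by $O(\delta s)$ in trace norm,
and also $\|g_Ag_B^T\|_1=O(s)$. Altogether,
\[
\|T(P)-g_Ag_B^T\|_1\leq\big(O(\sqrt{1-u})+O(1-z_1)+o(1)\big)\,s,
\]
where the implied constants depend only on $d$. Choosing $u$ and $z_1$
close enough to $1$ completes the proof. \qed

\section{Applications}\label{applications}

\subsection{Random correlation expressions}

We use two facts about random matrices. In the Gaussian case, the largest
$o(s)$ singular values of $M$ are all $(2+o(1))\sqrt{ms}$ with probability
tending to one \cite{bs}. For independent, centered and uniformly bounded
blocks of fixed size, $\|M\|$ differs by $o(\sqrt s)$ from the norm of the
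Gaussian matrix with the same covariance, both in probability and in
expectation \cite{bvh}. Thus $\|M\|=(2+o(1))\sqrt{ms}$, in both senses,
for every isotropic $M$.

\begin{proof}[Proof of Theorem \ref{main}]
The upper bounds on $I_Q$ and $I_1$ follow from \eqref{upper}. For the
lower bound, fix $\varepsilon>0$ and put $r=\lfloor s/\log^4s\rfloor$.

Suppose first that $M$ is Gaussian. Its top $r$ left and right singular
vectors can be taken to form uniformly distributed frames $O_A$ and $O_B$,
independent of each other. Let $g_A=O_AR_A$ and $g_B=O_BR_B$, where $R_A$
and $R_B$ are independent copies of the positive factor in the polar
decomposition of an $ms\times r$ matrix with $N(0,1/r)$ entries. Then
$g_A$ and $g_B$ are distributed as in Theorem \ref{gram}. Since $r=o(s)$,
both $R_A$ and $R_B$ equal $(1+o(1))\sqrt{ms/r}$ in operator norm. Hence
\begin{equation}\label{top}
\tr M^Tg_Ag_B^T=(2+o(1))(ms)^{3/2}
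\end{equation}
with probability tending to one. Replacing $g_Ag_B^T$ by the matrix $T(P)$
of Theorem \ref{gram} changes this value by at most $\varepsilon s\|M\|$.
This proves the Gaussian case.

For bounded blocks we use Lindeberg's replacement method. Consider the
matrices $gg'^T$ with the following three properties: $g$ and $g'$ are
$ms\times r$ with rows of norm at most $2$; the entries of $gg'^T$ are at
most $\Delta=10\sqrt{\log s/r}$ in absolute value; and $gg'^T$ is within
$\varepsilon s$ in trace norm of $T(P)$ for some $P\in Q$. With
probability tending to one, $g_Ag_B^T$ is such a matrix. Covering each row
to precision $\varepsilon$ gives a deterministic subfamily $\mathcal N$
that approximates all of them to $O(\varepsilon s)$ in trace norm, with
$\log|\mathcal N|\leq C_\varepsilon rs$. Put
\[
\Phi(M)=\beta^{-1}\log\sum_{T\in\mathcal N}\exp(\beta\tr M^TT),\qquad
\beta=C_\varepsilon r/(\varepsilon\sqrt s).
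\]
This exceeds the maximum of $\tr M^TT$ over $\mathcal N$ by at most
$\varepsilon s^{3/2}$. By \eqref{top}, its Gaussian expectation is at
least $(2-O(\varepsilon)-o(1))(ms)^{3/2}$.

The third derivatives of $\Phi$ are $O(\beta^2\Delta^3)$. Replace the
Gaussian blocks by the given ones, one at a time. As the first two moments
agree, the expectation changes in total by
\[
O(s^2\beta^2\Delta^3)=O_\varepsilon\big(s\sqrt r\,\log^{3/2}s\big)=o(s^{3/2}).
\]
Since $I_Q\geq\Phi(M)-\varepsilon s^{3/2}-\varepsilon s\|M\|$, we obtain
the required lower bound on $\E I_Q$. Changing one block changes $I_Q$ by
$O(1)$. Its variance is therefore $O(s^2)$, and the bound also holds in
probability.

Finally, the value of a deterministic behavior is a sum of $s^2$
independent centered terms of variance $m^2$. Bernstein's inequality, or
the Gaussian tail bound, and a union bound over the $d^{2s}$ deterministic
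behaviors give the estimate for $I_L$.
\end{proof}

A random correlation inequality is thus violated by a factor of at least
$\sqrt{(d-1)/\ln d}-o(1)$. Marginal terms whose coefficients have total
absolute value $o(s^{3/2})$ do not affect the theorem. In particular, it
covers a Bell expression with independent standard Gaussian coefficients
on all the marginal averages $\langle\chi_i(a)\rangle$,
$\langle\chi_j(b)\rangle$ and all the entries of $T(P)$. In these
coordinates, $Q$ and its first relaxation have asymptotically the same
width in a uniformly random direction.

\subsection{Random unique games}

Choose an independent, uniformly random permutation $\pi_{xy}$ of the
outputs for each of the $s^2$ pairs of inputs. The players receive
uniformly distributed inputs and win if $a=\pi_{xy}(b)$.

\begin{cor}
For fixed $d$, with probability tending to one as $s\to\infty$, the
commuting-operator value of this game and its first-level bound are both
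\[
\frac1d+(2+o(1))\,\frac{d-1}{d\sqrt s}.
\]
Its classical value is at most
$1/d+(2+o(1))\sqrt{(d-1)\ln d}\,/(d\sqrt s)$.
\end{cor}

\begin{proof}
Let $\rho$ be the representation of the permutations on $\R^m$. The
indicator of winning is $\big(1+\chi(a)^T\rho(\pi_{xy})\chi(b)\big)/d$. By
Schur orthogonality, the blocks $M_{xy}=\sqrt m\,\rho(\pi_{xy})$ form an
isotropic matrix. The winning probability is $1/d+I(P)/(d\sqrt m\,s^2)$,
and Theorem \ref{main} applies.
\end{proof}

For $d=2$ this is the value $1/2+(1+o(1))/\sqrt s$ found in
\cite{ambainis}.

\section{Discussion and open questions}\label{discussion}

We have shown that, for any fixed number of outcomes, the first level of
the hierarchy gives the commuting-operator value of a random correlation
expression to leading order. Tsirelson's equality $I_Q=I_1$ thus survives
beyond binary measurements as an asymptotic statement about typical
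expressions. The proof gives no useful estimate of how large $s$ has to
be. Three questions are left open.

\begin{itemize}
\item Is the same value reached by tensor-product measurements when
$d\geq3$? The moment matrices of the variables $X_\alpha$ are nonsingular
at every order, and we have no finite-dimensional approximation of the
algebra they generate. A negative answer would mean that the two models of
separated measurements, which differ by \cite{mip}, are distinguished by a
typical correlation inequality.

\item Does $I_Q/I_1$ tend to one when every probability $P(a,b|x,y)$ has
an independent centered coefficient? The marginal terms then contribute at
order $s^{3/2}$, so Theorem \ref{main} does not apply. One would need
measurements with nonuniform outcomes, and Lemma \ref{chains} uses the
symmetry between the outcomes.

\item How quickly may $d$ grow with $s$? Our argument treats it as a
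constant, and an answer would require quantitative control of the radius
in Lemma \ref{weights}.
\end{itemize}

\appendix

\section{Computations at one site}\label{onesite}

We use the operators \eqref{free}, for which a word of length two at one
site has squared norm $1-u^2$.

\paragraph{Approximate projectors.}
We have $e_a\Omega=\Omega+u\ell_a\Omega$ and
\[
(e_a^2-de_a)\Omega=-m(1-u^2)\,e_a\Omega+u(1-u^2)\,\ell_a\Omega
+u^2\ell_a^2\Omega .
\]
The last term has squared norm $u^4m^2(1-u^2)$. Hence
$\|e_a^2-de_a\|_2^2=O(1-u)$.

\paragraph{Connected diagrams with four legs.}
By symmetry $\sum_iA_i\ell_i\Omega=0$, so
$\sum_iL_i^2\Omega=m\Omega+\sum_i\ell_i^2\Omega$. Therefore
\[
\sum_{i,j}\tau(X_i^2X_j^2)=m^2+m(1-u^2).
\]
The disconnected diagrams contribute $m^2+m$. The connected ones
contribute the rest, which is $-mu^2$.

\paragraph{Diagrams with two legs and a marked edge.}
The sum of all such diagrams is the derivative at $t=0$ of
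$\sum_i\tau(X_i^2)$ in the one-site model whose coupling is the scalar
$J=t$. Lemma \ref{equations} applies to this model with the same proof. By
symmetry, $\tau(X)=0$ and $p_a\Omega=\Omega$, and on $F_1$ the operator
$\lambda$ is a scalar while $\mu$ vanishes. To first order in $t$ we have
$k_a=\mu+\ell_a^*+t(1-u^2\Pi)\ell_a^*$ and, on $F_1$,
\[
h_a^{-1}=1-\nu+tu^2(\ell_a\ell_a^*-1),\qquad \nu=O(t).
\]
The equation $\av_a(p_a+u^2\ell_aq_a)=1$, restricted to $F_1$, gives
\[
\nu=tu^2\big(m(1-u^2)+1+u^2(m-1)\big)=tu^2(m+1-u^2).
\]
The quantity $\sum_i\tau(X_i^2)$ is the scalar by which $\av_aq_a\ell_a$
acts on $\Omega$. To first order it equals
\[
m\big(1+t-\nu+tu^2(m-1)\big)=m+tm(1-u^2)^2 .
\]
Marked edges that separate the two legs contribute $m$ to the derivative.
Those that separate off a legless part contribute zero by symmetry, as do
the disconnected diagrams. The remaining ones contribute
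$m(1-u^2)^2-m=-mu^2(2-u^2)$.

\section{Rounding to a measurement}\label{rounding}

Let $Z_1,\dots,Z_d$ be self-adjoint elements of a tracial von Neumann
algebra, with $\sum_aZ_a=1$ and $\|Z_a^2-Z_a\|_2\leq\delta$. Let $P_a$ be
the spectral projector of $Z_a$ for $[1/2,\infty)$. The distance from a
real number $t$ to $\{0,1\}$ is at most $2|t^2-t|$, so
$\|Z_a-P_a\|_2\leq2\delta$. Thus $\Sigma=\sum_aP_a$ satisfies
$\|\Sigma-1\|_2\leq2d\delta$.

Put $H=\max(\Sigma,1)^{-1/2}$ and
\[
E_a=HP_aH+(1-H\Sigma H)/d .
\]
These operators are positive and add up to one. Both $1-H$ and
$1-H\Sigma H$ lie between $0$ and $|\Sigma-1|$. Hence
$\|E_a-P_a\|_2\leq6d\delta$ and $\|E_a-Z_a\|_2\leq(6d+2)\delta$. No bound
on the operator norms of the $Z_a$ is needed.

\end{document}
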